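# Layered Resource Allocation with O(N log(1/ε)) Weighted Sum Rate Calls, and a Matching Lower Bound for Smooth Strictly Concave Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the maximization of a joint utility of $N$ user rates when the physical layer is accessed only through a weighted sum rate subroutine. Ng, Shum, Sung, and Lok proved convergence, without a rate, of a Gauss–Seidel upper layer for smooth strictly concave utilities and regions whose Pareto-optimal points are extreme. We give a deterministic upper layer for every compact, convex, comprehensive region and every continuous, nondecreasing, quasi-concave utility that can be maximized under one budget constraint. With an exact subroutine, $\lceil 10N\ln(8/\epsilon)\rceil$ calls yield a feasible rate vector that reaches the optimal utility when divided by $1-\epsilon$. The bound has no $\log N$ factor and no condition number. Conversely, for each fixed strictly concave, twice continuously differentiable utility in this class, with $N\ge2$ and $\epsilon$ small enough, every randomized algorithm needs $\Omega(N\log(1/\epsilon))$ calls on some region. For $\alpha$-fairness, the threshold on $\epsilon$ is independent of $N$.**

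***Index Terms*—Cutting-plane methods, dual decomposition, network utility maximization, oracle complexity, proportional fairness.**

## I. Introduction

The rate region of a multiuser channel is often known through an algorithm that maximizes weighted sums of rates. Ng, Shum, Sung, and Lok [1] use such an algorithm as a lower layer, beneath an upper layer that adjusts one weight at a time. Their main result [1, Th. 3] is that the best rate vector found converges to the maximizer of a joint utility. The utility must be nondecreasing, strictly concave, and twice continuously differentiable. Every Pareto-optimal point of the region must be extreme, which excludes polymatroid regions such as that of the Gaussian multiple-access channel [2]. The number of lower-layer calls is not bounded.

Quantitative bounds are available from convex optimization. Cutting-plane methods [3], [4] applied to the dual, with primal recovery as in [5], take $O(N\log(N\chi/\epsilon))$ calls for a concave utility, where $\chi$ measures the conditioning of the instance. Halbey, Welzel, and Pokutta [6] recently obtained $O(N^2\log(2DG/\epsilon))$ calls for additive error $\epsilon$, diameter $D$, and Lipschitz constant $G$, using only first-order access to the objective. For max-min fairness, rescaling reduces the cutting-plane bound to $O(N\log(N/\epsilon))$, and the resource-sharing method of [7] takes $O(N(\log N+\epsilon^{-2}))$ calls. Both are of order $N\log N$ at fixed accuracy. For proportional fairness, the Frank–Wolfe bound of [8] is polynomial in $1/\epsilon$, as are the bounds of [9] for explicit packing constraints.

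Lower bounds for linear optimization oracles, such as [10]–[12], concern restricted algorithms or dimensions that grow with the number of calls. Bounds of order $N\log(1/\epsilon)$ are known for minimizing an *unknown* convex function [13]–[15]. In resource allocation, however, the objective is fixed and known, and only a comprehensive region is hidden.

In this paper, we replace the Gauss–Seidel upper layer and strengthen [1, Th. 3] in three ways.

1. Smoothness and the extreme-point condition are dropped, and strict concavity is relaxed to quasi-concavity. The lower layer may be approximate.
2. With an exact lower layer, the relative error after $t$ calls is at most $8e^{-t/(10N)}$ on every instance (Theorem 3). This removes both $N$ and $\chi$ from the logarithm in the cutting-plane bound. In particular, any fixed accuracy costs $O(N)$ calls.
3. For *each* utility admitted in [1], with $N\ge2$ and small $\epsilon$, the order $N\log(1/\epsilon)$ is optimal. This holds for randomized algorithms and on regions that satisfy all the assumptions of [1] (Theorem 6).

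Several ingredients are borrowed. The algorithm runs the proportional fair scheduler [16] and then the method of inscribed ellipsoids [17]. Its recovery step is an accuracy certificate in the spirit of [5]. The link between proportional fairness and volumes of simplices is used in [9], and approximate weighted-sum solvers are used for fairness in [18]. The new point is that $2N$ calls localize the prices well enough *in volume*, for all utilities at once.

The lower bound uses the hidden-sign technique of [13], [14]. The closest construction is that of Obozov and Gasnikov [15], which also has nested cubes, random offsets, and a quadratically smoothed maximum. Our construction works with nonnegative rate vectors placed along a level set of a prescribed utility, and it loses no power of $N$ in the accuracy.

Section II gives an example and formulates the problem. Section III presents the algorithm and its analysis. Section IV constructs the worst-case examples.

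## II. Motivating Example and Problem Formulation

We write $x\preceq y$ for componentwise inequality, $\mathbf 1$ for the all-one vector, and $e_n$ for the $n$th unit vector. Two assumptions hold throughout.

- **(A1)** The region $\mathcal C\subset\mathbb R_+^N$ is compact, convex, and comprehensive, i.e., $0\preceq x\preceq y\in\mathcal C$ implies $x\in\mathcal C$. It contains a strictly positive vector.
- **(A2)** The utility $U:\mathbb R_+^N\to[-\infty,\infty)$ is continuous, nondecreasing, and quasi-concave, i.e., its upper level sets are convex.

The positivity condition only excludes users whose rate is always zero. Examples of (A2) are the max-min utility $\min_nR_n$ and the $\alpha$-fair utility $\sum_nR_n^{1-\alpha}/(1-\alpha)$ for $\alpha>0$. For $\alpha=1$, the latter is read as $\sum_n\ln R_n$, which is proportional fairness.

Let $U^*=\max_{R\in\mathcal C}U(R)$ and $h(\mu)=\max_{R\in\mathcal C}\mu\cdot R$. A *call* submits a nonzero weight vector $\mu\succeq0$ and receives an *answer* $r\in\mathcal C$ with
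$$\mu\cdot r\ge\rho\,h(\mu). \tag{1}$$
The constant $\rho\in(0,1]$ need not be known. The lower layer is *exact* if $\rho=1$.

For $0<\epsilon<1$, we call $R$ *$\epsilon$-optimal* if
$$R\in\mathcal C\qquad\text{and}\qquad U\big(R/(1-\epsilon)\big)\ge U^*. \tag{2}$$
For $\alpha$-fairness, this says that the power mean of the rates with exponent $1-\alpha$ is at least $1-\epsilon$ times its optimum. For max-min fairness, it says the same of the smallest rate. If $U$ is concave and $U(0)$ is finite, (2) implies $U^*-U(R)\le\epsilon\,(U^*-U(0))$.

The following example shows why the upper layer must be changed to obtain a bound that is uniform over regions.

*Proposition 1:* Consider proportional fairness with two users. For every $T$, there is a region satisfying the assumptions of [1] on which the Gauss–Seidel method of [1], started at $\mu=(1,4)$, produces no $0.05$-optimal vector within $T$ updates.

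*Proof:* Take $\mathcal C=\{R\succeq0:R_1^p+R_2^p\le1\}$ with $1<p\le2$, and the bounding box $[0,1]^2$. The answer $r(\mu)$ satisfies $r_1^p+r_2^p=1$ and $r_1/r_2=(\mu_1/\mu_2)^{1/(p-1)}$. By [1, Props. 4 and 5], an update of $\mu_n$ finds a zero of the increasing function $r_n(\mu)-\min\{1,1/\mu_n\}$.

Suppose that the other weight is $\beta\in[3,4]$. This function is positive at $\mu_n=\beta$, and it is at most $1/5-1/4$ at $\mu_n=5^{1-p}\beta$. The new weight therefore lies between these two values. If $4\cdot5^{(1-p)T}\ge3$, each of the first $T$ updated weights is in $[3,4]$, and the corresponding rate is at most $1/3$. The initial answer also has $r_1\le1/3$.

All these vectors thus satisfy $r_1r_2\le\frac13(1-3^{-p})^{1/p}$, which tends to $2/9$ as $p\to1$. The optimal product is at least $1/4$. Since $8/9<0.95^2$, it suffices to take $p$ close to 1. ■

## III. Layered Optimization Framework

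### A. Dual Decomposition With a Budget

In [1], the utility enters through the maximization of $U(x)-\mu\cdot x$. We use the budget form of this subproblem, which is familiar from consumer theory [19]. For strictly positive $\mu$, a *demand* is any
$$d(\mu)\in\arg\max\{U(x):x\succeq0,\ \mu\cdot x=1\}. \tag{3}$$
This subproblem does not involve the channel, and we assume that the upper layer can solve it. For $\alpha$-fairness, $d_n(\mu)$ is proportional to $\mu_n^{-1/\alpha}$. For max-min fairness, $d(\mu)$ is proportional to $\mathbf 1$.

Put $U_\rho^*=\max_{R\in\mathcal C}U(\rho R)$. If the answer to $\mu$ satisfies $\mu\cdot r\le1$, then (1) gives $\mu\cdot\rho R\le1$ for all $R\in\mathcal C$. Since $U$ is nondecreasing, it follows that
$$U(d(\mu))\ge U_\rho^*. \tag{4}$$

The upper layer keeps a nonempty list $\mathcal A$ of answers and a list $\mathcal D$ of demands satisfying (4). They define the price polyhedron
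$$\mathcal K=\{\mu\succeq0:\ \mu\cdot r\le1\ \ (r\in\mathcal A),\quad\mu\cdot d\ge1\ \ (d\in\mathcal D)\}$$
and the linear program
$$\kappa=\max\Big\{\sum_{d\in\mathcal D}y_d:\ \sum_{d\in\mathcal D}y_d\,d\preceq\sum_{r\in\mathcal A}x_r\,r,\ \ \sum_{r\in\mathcal A}x_r=1,\ \ x,y\succeq0\Big\}. \tag{5}$$
The program is feasible, and it is bounded because demands are nonnegative and nonzero. If $\kappa>0$, the current allocation is $R=\sum_rx_r\,r$ for a basic optimal solution. If $\kappa=0$, it is any member of $\mathcal A$.

*Proposition 2:* The allocation $R$ is a time-sharing (convex combination) of at most $N$ answers. Moreover:

(a) If $\kappa>0$, then $U(R/\kappa)\ge U_\rho^*$.

(b) If $\kappa<1$, $\omega\succeq0$, and $h(\omega)\le1$, then $\mathcal K$ contains a translate of the box $\prod_n[0,(1-\kappa)\omega_n]$.

*Proof:* A basic solution has at most $N+1$ positive variables. If $\kappa>0$, one of them is a $y_d$, which proves the first claim. In that case $R/\kappa$ dominates a convex combination of $\mathcal D$, so (a) follows from (4) and (A2).

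By linear programming duality, there is $\nu\succeq0$ with $\nu\cdot r\le\kappa$ on $\mathcal A$ and $\nu\cdot d\ge1$ on $\mathcal D$. If $0\preceq z\preceq(1-\kappa)\omega$, then $z\cdot r\le1-\kappa$ on $\mathcal A$ and $z\cdot d\ge0$ on $\mathcal D$. Hence $\nu+z\in\mathcal K$, which proves (b). ■

### B. Iterative Localization of Dual Variables

Let $\mathbb B$ be the Euclidean unit ball. The *size* of an ellipsoid $c+B\mathbb B$ is $|\det B|$. For a compact convex set $\mathcal K$, let $\operatorname{size}(\mathcal K)$ be the largest size of an ellipsoid contained in it.

The algorithm starts with empty lists and adds every answer to $\mathcal A$. Let $s(t)$ be the sum of the first $t$ answers. For $t\ge2N$, let $\mathcal K(t)$, $\kappa(t)$, and $R(t)$ be the objects defined above after $t$ calls. Call $t+1$ is chosen as follows.

1. For $0\le t<N$, submit $e_{t+1}$.
2. For $N\le t<2N$, submit the weights $\mu_n=1/s_n(t)$.
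3. For $t\ge2N$, stop if $\kappa(t)\ge1$. Otherwise, submit the center $\mu$ of an ellipsoid in $\mathcal K(t)$ of size at least $0.99\operatorname{size}(\mathcal K(t))$. If the answer satisfies $\mu\cdot r\le1$, add $d(\mu)$ to $\mathcal D$.

After a stop, $R(t)$ and $\kappa(t)$ are held constant. Step 1 gives $s_n(N)\ge\rho h(e_n)>0$, so Step 2 is well defined and $\mathcal K(t)$ is bounded. In Step 3, $\mathcal K(t)$ has interior points by Proposition 2(b), and so $\mu$ is strictly positive.

Our main result is the following.

*Theorem 3:* Assume (A1), (A2), and (1). For every $t\ge2N$, the vector $R(t)\in\mathcal C$ is a time-sharing of at most $N$ answers, and
$$\kappa(t)\ge1-\epsilon_t,\qquad\text{where }\ \epsilon_t=8\rho^{-2}e^{-t/(10N)}. \tag{6}$$
Whenever $\epsilon_t<1$, we have $U\big(R(t)/(1-\epsilon_t)\big)\ge U_\rho^*$. In particular, if the lower layer is exact, then:

(a) $R(t)$ is $\epsilon$-optimal for all $t\ge10N\ln(8/\epsilon)$.

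(b) $U(R(t))\to U^*$, and every limit point of $R(t)$ is optimal. If the maximizer is unique, as in [1], then $R(t)$ converges to it.

The proof needs an estimate for Step 2. Let $G(x)=(\prod_nx_n)^{1/N}$. Let $R^{\rm PF}$ maximize $G$ over $\mathcal C$, and put $G^*=G(R^{\rm PF})>0$.

*Proposition 4:* We have $G(s(2N))\ge\rho^2NG^*\ln2$.

*Proof:* Fix $N\le t<2N$. Write $s=s(t)$, let $r$ be the next answer, and put $x_n=r_n/s_n$. Since $s_n\ge\rho h(e_n)\ge\rho r_n$, we have $0\le\rho x_n\le1$. Concavity of the logarithm gives
$$\ln(1+x_n)\ge\ln(1+\rho x_n)\ge\rho x_n\ln2.$$
By (1) and the arithmetic–geometric mean inequality,
$$\sum_nx_n\ge\rho\sum_n\frac{R_n^{\rm PF}}{s_n}\ge\frac{\rho NG^*}{G(s)}.$$
Therefore,
$$G(s+r)\ge G(s)\exp\Big(\frac{\rho^2G^*\ln2}{G(s)}\Big)\ge G(s)+\rho^2G^*\ln2.$$
Summing over the $N$ calls of Step 2 proves the claim. ■

*Proof of Theorem 3:* Put $s=s(2N)$, and let $c+B\mathbb B\subseteq\mathcal K(2N)$. This ellipsoid lies in $\mathbb R_+^N$, so the $n$th row of $B$ has norm at most $c_n$. Adding the $2N$ constraints given by the answers yields $c\cdot s\le2N$. By Hadamard's inequality, the arithmetic–geometric mean inequality, and Proposition 4,
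$$|\det B|^{1/N}\le G(c)\le\frac{c\cdot s}{N\,G(s)}\le\frac2{\rho^2NG^*\ln2}. \tag{7}$$

In Step 3, the submitted $\mu$ is not an interior point of $\mathcal K(t+1)$. Indeed, either $\mu\cdot r>1$, or the new demand constraint is tight at $\mu$. Theorem 10 in the Appendix gives
$$\operatorname{size}(\mathcal K(t+1))\le0.9\operatorname{size}(\mathcal K(t)). \tag{8}$$

To prove (6), we may assume $\kappa(t)<1$, so that the algorithm has not stopped. Let $\omega_n=1/(NR_n^{\rm PF})$. The first-order condition for $R^{\rm PF}$ is $\sum_nR_n/R_n^{\rm PF}\le N$ for all $R\in\mathcal C$, i.e., $h(\omega)\le1$. By Proposition 2(b), $\mathcal K(t)$ contains an ellipsoid with semi-axes $(1-\kappa(t))\omega_n/2$. Together with (7) and (8), this gives
$$\frac{1-\kappa(t)}{2NG^*}\le\operatorname{size}(\mathcal K(t))^{1/N}\le\frac{2\cdot0.9^{\,t/N-2}}{\rho^2NG^*\ln2}.$$
The factor $NG^*$ cancels. Since $4/(0.81\ln2)<8$ and $0.9<e^{-1/10}$, we obtain (6). The utility bound and part (a) follow from Proposition 2(a) and monotonicity.

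Finally, let $\rho=1$ and suppose that $R(t)\to\bar R$ along a subsequence. Then $\bar R\in\mathcal C$, and $R(t)/(1-\epsilon_t)\to\bar R$ along the same subsequence. Continuity gives $U(\bar R)\ge U^*$. Part (b) follows by compactness. ■

The number $\kappa(t)$ is computed by the algorithm and serves as a stopping criterion. Each pass through Step 3 needs one linear program, one inscribed ellipsoid, and at most one demand. After $\mu_n$ is scaled by $s_n(2N)$, the polytope $\mathcal K(t)$ lies in $[0,2N]^N$. It also contains a cube of side $(1-\kappa(t))\rho/N$, by Proposition 2(b) with $\omega_n=\rho/(Ns_n(2N))$. While $\kappa(t)\le1-\epsilon$, the method of [20] therefore finds the ellipsoid in a number of arithmetic operations polynomial in $N$ and $\log(1/(\rho\epsilon))$.

## IV. Worst-Case Examples

### A. Regular Utilities

A lower bound requires some condition on $U$, since a linear utility is maximized by one exact call. Write $\langle x,y\rangle=(x\cdot y)/N$. For $L\ge2$, let
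$$\mathcal W=\{c:\langle c,\mathbf 1\rangle=1,\ \|c-\mathbf 1\|_\infty\le1/L\}.$$
We call $U$ *$L$-regular* if the following holds after each rate is rescaled by a positive constant. There are a real number $u_0$ and a continuously differentiable map $H$ on $\mathcal W$ such that $H(c)$ minimizes $c\cdot R$ over $\{R:U(R)\ge u_0\}$, and
$$\frac1L\le H_n(c)\le L,\qquad\|H'(c)z\|_\infty\le L\|z\|_\infty, \tag{9}$$
$$-z\cdot H'(c)z\ge\|z\|_2^2/L \tag{10}$$
for all $n$, all $c\in\mathcal W$, and all $z$ with $\sum_nz_n=0$. The map $H$ is the Hicksian demand [19]. Rescaling affects neither the call model nor (2), so we assume that it has been done.

*Proposition 5:* (a) For every $N$, the $\alpha$-fair utility is $L$-regular with $L=3^{1/\alpha}\max\{4/\alpha,2\alpha\}$.

(b) If $U$ satisfies (A2) and is strictly concave and twice continuously differentiable on the open orthant, then $U$ is $L$-regular for some $L$.

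*Proof:* (a) Take $u_0=U(\mathbf 1)$ and $H_n(c)=\lambda(c)c_n^{-1/\alpha}$, where the smooth factor $\lambda(c)>0$ is fixed by $U(H(c))=u_0$. The gradient of $U$ at $H(c)$ is a positive multiple of $c$. Thus $H(c)$ is the required minimizer, and $c\cdot H'(c)z=0$.

We have $1/2\le c_n\le3/2$ and $\min_nH_n\le1\le\max_nH_n$, so $3^{-1/\alpha}\le H_n\le3^{1/\alpha}$. Differentiation gives
$$(H'(c)z)_n=\frac{H_n}\alpha\Big(\beta-\frac{z_n}{c_n}\Big),\qquad\beta=\frac{z\cdot H}{c\cdot H}.$$
Since $|\beta|\le2\|z\|_\infty$, (9) follows. Next, $\|c\|_2\ge\sqrt N$, so $|z\cdot c|=|z\cdot(c-\mathbf 1)|\le\|z\|_2\|c\|_2/2$. Hence $\|z-\beta c\|_2^2\ge\frac34\|z\|_2^2$, and
$$-z\cdot H'(c)z=\frac1\alpha\sum_n\frac{H_n}{c_n}(z_n-\beta c_n)^2\ge\frac{\|z\|_2^2}{2\alpha\,3^{1/\alpha}}.$$

(b) On the open orthant, strict concavity makes $\nabla U$ injective. Together with monotonicity, it also makes $\nabla U$ strictly positive. By Theorem 11 in the Appendix, the Hessian $A$ is nonsingular, hence negative definite, at some point $R^0$. Rescale so that $\nabla U(R^0)=\mathbf 1$, and set $u_0=U(R^0)$.

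Consider the equations $\nabla U(H)=\lambda c$ and $U(H)=u_0$. Their Jacobian in $(H,\lambda)$ is nonsingular at $(H,\lambda,c)=(R^0,1,\mathbf 1)$, because $A$ is negative definite. They therefore have a continuously differentiable solution near $c=\mathbf 1$, along which $H$ and $\lambda$ are positive and $A$ is negative definite. By concavity, $H(c)$ is the required minimizer.

Let $z\ne0$ have zero sum, and put $y=H'(c)z$. Differentiating in the direction $z$ gives $Ay=\dot\lambda c+\lambda z$ and $c\cdot y=0$. As $z$ is not a multiple of $c$, we have $y\ne0$. Thus $\lambda\,z\cdot y=y\cdot Ay<0$. By compactness, (9) and (10) hold for large $L$. ■

*Theorem 6:* Let $N\ge2$, and let $U$ satisfy (A2) and be $L$-regular. Consider a randomized algorithm that knows $U$, makes at most $T$ calls, and may output any vector. Each answer is an exact, Pareto-optimal maximizer. Suppose that the output is $\epsilon$-optimal with probability at least $2/3$ on every region that satisfies (A1) and whose Pareto-optimal points are all extreme. Then
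$$T\ge\frac N{180}\ln\frac1{(13L)^6\,\epsilon}. \tag{11}$$

For $\epsilon\le(13L)^{-12}$, the optimal number of calls thus lies between $\frac N{360}\ln(1/\epsilon)$ and $\lceil10N\ln(8/\epsilon)\rceil$. By Proposition 5, this applies to every utility admitted in [1]. For $\alpha$-fairness, the range of $\epsilon$ does not depend on $N$.

### B. Construction of the Regions

We may assume that the right side of (11) is positive. Set
$$w_i=\frac{20^{-i}}{40L^2},\qquad a_i=20Lw_i,\qquad k=\Big\lfloor\log_{400}\frac1{8000L^6\epsilon}\Big\rfloor.$$
Since $400\cdot8000<13^6$ and $\ln400<6$, we have
$$\epsilon\le\frac{w_k^2}{5L^2},\qquad k\ge\frac16\ln\frac1{(13L)^6\epsilon}>0. \tag{12}$$

Group the users into $\lfloor N/2\rfloor$ pairs. For each *level* $i=0,\dots,k$, draw a vector $\theta^i$ by giving each pair the signs $(1,-1)$ or $(-1,1)$, using independent fair coins. An unpaired user receives 0. Define
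$$c^0=\mathbf 1,\qquad c^{i+1}=c^i+w_i\theta^i,\qquad c^*=c^{k+1}.$$
For $i<j\le k+1$,
$$\|c^j-c^{i+1}\|_\infty\le w_i/16,\qquad\|c^j-c^i\|_\infty\le1.1\,w_i. \tag{13}$$
In particular, all these points lie in the relative interior of $\mathcal W$.

For $0\le i\le k$ and $1\le n\le N$, define the level-$i$ vector
$$v^{i,n}=H(c^i)+a_i\big(Ne_n-(c_n^{i+1}+w_i/8)\mathbf 1\big).$$
It is nonnegative because $2a_i\le1/L$. Level $k+1$ consists of the single vector $v^*=H(c^*)$. Let $\mathcal L$ be the set of labels of all these vectors.

From now on, weights are normalized so that $\langle\mu,\mathbf 1\rangle=1$. Then
$$\langle\mu,v^{i,n}\rangle=\langle\mu,H(c^i)\rangle+a_i\big(\mu_n-c_n^{i+1}-w_i/8\big). \tag{14}$$
Put $\phi(c)=\langle c,H(c)\rangle$.

*Lemma 7:* Let $0\le i\le k$.

(a) For every $n$, $\langle c^*,v^{i,n}\rangle\le\phi(c^*)-0.04Lw_i^2$.

(b) If $M\ge w_i/4$ and $\mu\preceq c^{i+1}+M\mathbf 1$, then every vector $v$ of level greater than $i$ satisfies $\langle\mu,v\rangle\le\langle\mu,H(c^i)\rangle+a_iM/5$.

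*Proof:* (a) The minimizing property of $H(c^i)$, together with (9) and (13), gives
$$\langle c^*,H(c^i)-H(c^*)\rangle\le\langle c^*-c^i,H(c^i)-H(c^*)\rangle\le1.21Lw_i^2.$$
At $\mu=c^*$, the last term of (14) is at most $-a_iw_i/16=-1.25Lw_i^2$.

(b) For every $j>i$, (13) gives $\max_n(\mu_n-c_n^j)\le5M/4$. The vector $\mu-c^j$ has zero sum, so $\|\mu-c^j\|_1/N\le5M/2$. By the minimizing property of $H(c^j)$,
$$\langle\mu,H(c^j)-H(c^i)\rangle\le\langle\mu-c^j,H(c^j)-H(c^i)\rangle\le\tfrac52M\cdot1.1Lw_i=\tfrac{11}{80}a_iM.$$
This settles level $k+1$. At a level $j$ with $i<j\le k$, the last term of (14) adds at most $(a_i/20)(5M/4)=\frac5{80}a_iM$. ■

Draw independent offsets $\gamma_\ell$, $\ell\in\mathcal L$, uniformly from $[0,\epsilon/2]$, and fix $\eta\in(0,\epsilon/2]$. For a probability vector $x$ on $\mathcal L$, let
$$\Phi(x)=\sum_\ell x_\ell(v^\ell+\gamma_\ell\mathbf 1)+\eta(1-\|x\|_2^2)\mathbf 1.$$
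The region is
$$\mathcal C=\{R\succeq0:R\preceq\Phi(x)\text{ for some probability vector }x\}.$$
The *score* of a label at $\mu$ is $\sigma_\ell=\langle\mu,v^\ell\rangle+\gamma_\ell$. The *leader* is the label of largest score, with ties broken by a fixed order.

*Lemma 8:* The region $\mathcal C$ satisfies (A1), and its Pareto-optimal points are extreme. The only Pareto-optimal maximizer of $\mu\cdot R$ is $\Phi(x)$, where $x$ is the unique probability vector maximizing
$$\sum_\ell x_\ell\sigma_\ell-\eta\|x\|_2^2. \tag{15}$$
This $x$ is supported on labels whose scores are within $2\eta$ of the leader's.

*Proof:* Each component of $\Phi$ is continuous, nonnegative, and strictly concave, and $v^*\in\mathcal C$. This gives (A1).

Suppose that $R=\tau y+(1-\tau)y'$ is Pareto-optimal, where $0<\tau<1$, $y\preceq\Phi(x)$, and $y'\preceq\Phi(x')$. Then
$$R\preceq\tau\Phi(x)+(1-\tau)\Phi(x')\preceq\Phi(\tau x+(1-\tau)x')\in\mathcal C.$$
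Both inequalities must be equalities. Hence $x=x'$ and $y=y'$, so $R$ is extreme.

Expression (15) equals $\langle\mu,\Phi(x)\rangle-\eta$ and is strictly concave. For its maximizer $x$, the vector $\Phi(x)$ therefore maximizes $\mu\cdot R$ and dominates every other maximizer. Finally, if a label with positive mass had a score more than $2\eta$ below the leader's, moving a little of that mass to the leader would increase (15). ■

We compare the true run of the algorithm on $\mathcal C$ with a *simulated run* that uses the same random seed and is cut off after $T$ calls. In the simulated run, a call is answered by $\Phi(x)$, where $x$ maximizes (15) among probability vectors supported on the leaders of the current and earlier calls. Probabilities below are taken over the seed, the coins, and the offsets.

*Lemma 9:* (a) The two runs differ with probability at most $4T|\mathcal L|\eta/\epsilon$.

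(b) There is an event $\mathcal E$ of probability at least $1-10T/(kN)$ that is determined by the random variables other than $\theta^k$. On $\mathcal E$, the simulated run does not depend on $\theta^k$, and all its leaders have level below $k$.

*Proof:* (a) By Lemma 8, the runs agree unless there are a simulated call $t$ and a label $\ell$ with the following property: $\ell$ is not a leader in calls $1,\dots,t$, but its score at call $t$ is within $2\eta$ of the leader's.

In that case, the first $t$ calls coincide with those of the simulated run in which $\ell$ is deleted from $\mathcal L$. That run does not depend on $\gamma_\ell$. Hence $\gamma_\ell$ must lie in an interval of length $2\eta$ determined by the other random variables. This has probability at most $4\eta/\epsilon$. A union bound over $t$ and $\ell$ proves (a).

(b) Fix the seed and the offsets. We find the leaders while revealing coins only as needed. We maintain a current level $i$, initially 0. All coins of lower levels are revealed, and at least $N/4$ users belong to pairs whose level-$i$ coin is hidden. This holds on entering a level, since $2\lfloor N/2\rfloor\ge2N/3$.

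Given $\mu$, form $\tilde c$ from $c^{i+1}$ by replacing every hidden sign $\theta_n^i$ with $-1$. Assign each level-$i$ label an *optimistic score* by using $\tilde c$ in place of $c^{i+1}$ in (14). For lower levels, the optimistic score is the true score. Optimistic scores depend only on revealed coins, and they bound the true scores from above. Let $\ell$ be the first label, in the fixed order, of largest optimistic score.

We have $\tilde c\preceq c^{i+1}$ and $\langle\tilde c,\mathbf 1\rangle\le1-w_i/4$. Thus $M=\max_n(\mu_n-\tilde c_n)$ satisfies the hypotheses of Lemma 7(b). The optimistic score of $\ell$ is at least
$$\langle\mu,H(c^i)\rangle+a_i(M-w_i/8)\ge\langle\mu,H(c^i)\rangle+a_iM/2.$$
This exceeds every true score at levels above $i$, because $0.3a_iM\ge1.5Lw_i^2>\epsilon$. Consequently, $\ell$ is the leader whenever its true and optimistic scores agree.

If $v^\ell$ depends only on revealed coins, the call is settled. Otherwise $\ell=(i,n)$ with $\theta_n^i$ hidden, and we reveal that coin. Call this a *test*. With conditional probability $1/2$, we find $\theta_n^i=-1$, and the call is settled. If not, we recompute the optimistic scores and repeat. Whenever a test leaves fewer than $N/4$ users hidden, we first reveal the rest of the level and increase $i$. We abort when $i$ reaches $k$.

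Let $\mathcal E$ be the event that we never abort. The procedure never reads $\theta^k$. On $\mathcal E$, it determines all leaders and their vectors, and hence the whole simulated run.

Each call causes at most two tests in expectation. Leaving a level takes more than $\lfloor N/2\rfloor-N/8\ge N/3-N/8>N/5$ tests, so aborting takes more than $kN/5$. By Markov's inequality, this has probability at most $10T/(kN)$. ■

*Proof of Theorem 6:* Let $\hat R$ be $\epsilon$-optimal for $\mathcal C$. Feasibility and Lemma 7(a) give
$$\langle c^*,\hat R\rangle\le\phi(c^*)+\epsilon. \tag{16}$$
Since $v^*\in\mathcal C$, we have $U(\hat R/(1-\epsilon))\ge u_0$. Therefore,
$$\langle c,\hat R\rangle\ge(1-\epsilon)\phi(c)\ge\phi(c)-L\epsilon\qquad\text{for all }c\in\mathcal W. \tag{17}$$

Fix all random variables except $\theta^k$. Suppose that one vector $\hat R$ is $\epsilon$-optimal for both $\theta^k$ and $-\theta^k$. Put $z=w_k\theta^k$. Averaging (16) over $c^*=c^k\pm z$, and using (17) at $c^k$ and then (12), gives
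$$\phi(c^k)-\frac{\phi(c^k+z)+\phi(c^k-z)}2\le(L+1)\epsilon\le\frac{0.3\,w_k^2}L. \tag{18}$$

In the relative interior of $\mathcal W$, the function $c'\mapsto\langle c,H(c')\rangle$ is minimized at $c'=c$, so $\langle c,H'(c)z\rangle=0$. The derivative of $\phi$ along $z$ is thus $\langle z,H(c)\rangle$. By (10), its second derivative along $z$ is at most $-\langle z,z\rangle/L\le-2w_k^2/(3L)$. The left side of (18) is therefore at least $w_k^2/(3L)$, a contradiction.

The vectors $\theta^k$ and $-\theta^k$ are equally likely. By Lemma 9(b), the simulated output is then $\epsilon$-optimal with probability at most $\frac12\Pr(\mathcal E)+1-\Pr(\mathcal E)$. By Lemma 8, the true run succeeds with probability at least $2/3$. Lemma 9 now gives
$$\frac23\le\frac12+\frac{5T}{kN}+\frac{4T|\mathcal L|\eta}\epsilon.$$
Letting $\eta\to0$ yields $T\ge kN/30$, and (11) follows from (12). ■

*Remark:* For max-min fairness, the map $H\equiv\mathbf 1$ satisfies (9) with $L=2$ and $u_0=1$, but it violates (10). Lemmas 7–9 do not use (10). Suppose that the output is required to be dominated by a time-sharing of answers. On $\mathcal E$, Lemma 7(a) then bounds the simulated output by $\langle c^*,\hat R\rangle\le\phi(c^*)-16Lw_k^2+\epsilon$, which is incompatible with (17). Hence (11) holds with $L=2$ for max-min fairness under this restriction on the output.

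## V. Conclusion

On a compact, convex, comprehensive rate region, $O(N\log(1/\epsilon))$ exact weighted sum rate calls suffice for every continuous, nondecreasing, quasi-concave utility. The constant depends on neither the channel nor the utility. For each smooth strictly concave utility with at least two users, this order is optimal at small $\epsilon$, even under the assumptions of [1]. We have not determined the best leading constant or the best dependence on $\rho$.

## Appendix

The first result is the basic inequality of the method of inscribed ellipsoids [17], of which Khachiyan [21] proved a sharper form. We include a proof of the version used above.

*Theorem 10 (Inscribed Ellipsoids [17], [21]):* Let $\mathcal K$ be compact and convex with nonempty interior. Let $E\subseteq\mathcal K$ be an ellipsoid of size at least $0.99\operatorname{size}(\mathcal K)$. If $\mathcal K'\subseteq\mathcal K$ does not contain the center of $E$ in its interior, then every ellipsoid $E'\subseteq\mathcal K'$ has size at most $0.9\operatorname{size}(\mathcal K)$.

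*Proof:* We may assume that $E'$ is nondegenerate. Ratios of sizes are affine invariant. By simultaneous diagonalization, we may take $E=-a+D^{-1}\mathbb B$ and $E'=a+D\mathbb B$, with $D$ positive and diagonal. The product of the two sizes is then 1. Let $\delta$ be the smallest diagonal entry of $D$. Since $-a$ is not interior to $E'$, we have $\|a\|_2\ge\delta/2$.

Let $g$ be the support function of $\mathcal K$. Then $g(y)-a\cdot y\ge\|Dy\|_2$ and $g(y)+a\cdot y\ge\|D^{-1}y\|_2$. In particular, $g\ge0$. Multiplying the two inequalities and applying Cauchy–Schwarz gives $g(y)^2\ge\|y\|_2^2+(a\cdot y)^2$. Hence $\mathcal K$ contains $(I+aa^{\mathsf T})^{1/2}\mathbb B$. By convexity, it also contains $\frac12(D+D^{-1})\mathbb B$. Thus
$$\operatorname{size}(\mathcal K)^2\ge\max\Big\{1+\frac{\delta^2}4,\ \frac{(\delta+1/\delta)^2}4\Big\}\ge\frac98,$$
using the first term if $\delta^2\ge1/2$ and the second otherwise. Finally,
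$$\frac{\operatorname{size}(E')}{\operatorname{size}(\mathcal K)}=\frac1{\operatorname{size}(E)\operatorname{size}(\mathcal K)}\le\frac8{9\cdot0.99}<0.9.\qquad■$$

*Theorem 11 (Brouwer [22, Th. 2B.3] and Sard [23]):* Let $\Omega\subseteq\mathbb R^N$ be open and nonempty, and let $F:\Omega\to\mathbb R^N$. If $F$ is continuous and injective, then $F(\Omega)$ is open. If $F$ is continuously differentiable, then the image of the set where its Jacobian is singular has measure zero. Consequently, an injective continuously differentiable $F$ has a nonsingular Jacobian at some point.
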